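\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Kl}{Kl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\avg}{avg}
\begin{document}

\title{Sharp Performance Estimates for Radar Detection with Pseudo-Random Sequences in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radar transmits a sequence of length $N$ whose ambiguity sidelobes are at most $(1+o(1))/\sqrt N$. It observes $r$ targets at arbitrary points of the time-frequency grid, with an attenuation vector uniform on the unit sphere and white Gaussian noise of fixed energy $\sigma^2$. The expected number of false targets must tend to zero. Fish and Gurevich showed that the pseudo-random method detects almost all targets if $r\le N^{1-\delta}$. For $r=N^{\gamma+o(1)}=o(N/\log N)$, $1/2<\gamma\le1$, we give a polynomial-time detector whose miss probability is at most
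\[
(1+o(1))\max\{2\sigma^2,\,(2\gamma-1)(1+\sigma^2)\}\,\frac{r\log N}{N}
\]
for every target set, even if the echoes are linearly dependent. The constant of the pseudo-random method is $2(1+\sigma^2)$. In the worst case over target sets, no detector improves the first term of the maximum, for any sequence. For certain explicit sequences, with $\gamma=1$ or $\gamma=1-1/d$ and $d$ an odd prime, no detector improves the second term, even without noise.
\end{abstract}

\section{\textbf{Introduction}}

\IEEEPARstart{A}{ radar} infers the range and speed of objects from the time and frequency shifts present in the echo of a known signal. We work in the digital model used by Fish and Gurevich \cite{FG}, and ask how many targets must be missed when false targets are not tolerated.

We write $\Z_N$ for the integers modulo $N$, $\mathcal H=\C(\Z_N)$ for the space of sequences, and $V=\Z_N\times\Z_N$ for the time-frequency plane. Inner products are written $u^*w$, and the norm of a matrix is its operator norm. Identity matrices are written $1$, and $1_I$ is the projection onto the coordinates in $I$. Logarithms are natural, and $C$ denotes absolute constants.

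\subsection{\textbf{Model of Digital Radar}}

Let $S\in\mathcal H$ be the transmitted sequence, $\|S\|=1$. For $v=(\tau,\omega)\in V$ put $\varphi_v[n]=e^{2\pi i\omega n/N}S[n-\tau]$. Let $\Phi$ be the matrix with columns $\varphi_v$, and $\Phi_T$ its restriction to the columns in $T$. The targets form an arbitrary unknown set $T\subset V$ of size $r$, and the echo is
\[
R=\sum_{k\in T}\alpha_k\varphi_k+\W .
\]
We put $\alpha_v=0$ for $v\notin T$. The following assumptions are in force throughout.\medskip

\textit{Assumption} (\textbf{Gaussian noise}): The entries of $\W$ are independent circular complex Gaussians of variance $\sigma^2/N$, where $\sigma\ge0$.\medskip

\textit{Assumption} (\textbf{Uniformity}): The vector $\alpha$ is uniform on the unit sphere of $\C^T$.\medskip

\textit{Assumption} (\textbf{Independence}): $\alpha$ and $\W$ are independent.

\begin{remark}
The noise hypothesis of \cite{FG}, square root cancellation, tolerates factors $N^\eps$, so it cannot decide logarithms or constants. We use Gaussian noise, which is the motivating example there.
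\end{remark}

\subsection{\textbf{Objectives of the Paper}}

The main theorem of \cite{FG} concerns the pseudo-random (PR) method, that is, thresholding of the matched filter. It states that for $r\le N^{1-\delta}$ the probability of detection tends to one and the expected number of false targets tends to zero.

The order $N/\log N$ appears in several related results. Schnass and Vandergheynst \cite{SV} reach it for thresholding on arbitrary supports, with random signs and coefficients of comparable size. Other guarantees use a random or well-conditioned support \cite{BCJ,HS,Sch,T1}, or a random sequence \cite{PR}. Sharp error bounds and converses are known for Gaussian matrices \cite{NT,SC}. These results do not identify the best detector for a fixed sequence and an arbitrary $T$. In that setting, once $r\gg\sqrt N$, the matrix $\Phi_T$ can have both a large norm and a large kernel.

Our main objective is to cancel the interference between targets in this generality. We do so for $r$ a power of $N$ and up to a small multiple of $N/\log N$ (Theorem \ref{main}). We then prove lower bounds for all detectors, which match the leading constant in the cases listed in Remark \ref{sharp}. For comparison, we also compute the exact performance of the PR method.

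\section{\textbf{Ambiguity Function and Cancellation Method}}

\subsection{\textbf{Ambiguity Function}}

The \textit{ambiguity function} of $S$ and $R$ is $\mathcal A(S,R)[v]=\varphi_v^*R$. We abbreviate it to $y=\Phi^*R$. The fast Fourier transform computes it in $O(N^2\log N)$ operations. Let $\Gamma=\Phi^*\Phi$. Given an estimate $a\in\C^V$ of $\alpha$, the \textit{cleaned ambiguity function} is
\[
z(a)=a+\mathcal A(S,R-\Phi a)=y-(\Gamma-1)a .
\]

\subsection{\textbf{Pseudo-Random Sequences}}

For $B\ge1$, the sequence $S$ is \textit{$B$-pseudo-random} if $|\varphi_v^*\varphi_w|\le B/\sqrt N$ whenever $v\neq w$. We put
\[
\nu=B^2+\sigma^2,\qquad \rho=\frac{\sigma^2}{\nu},\qquad \mu=\sqrt{\frac{\nu\log N}{N}},\qquad \lambda=r\mu^2=\frac{\nu r\log N}{N}.
\]
All limits are taken as $N\to\infty$, possibly along a subsequence. The parameters may depend on $N$, and \textit{we always assume $\nu=N^{o(1)}$}.

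\subsection{\textbf{Pseudo-Random Method with Cancellation}}

The \textit{PR method} returns the shifts $v$ at which $|y_v|$ is at least a prescribed threshold. Our method also tests the cleaned ambiguity function. Given $\eps>0$, define $h$, $\eta$ and $t_1,t_2\ge0$ by
\[
h=4\mu,\qquad \eta=\frac{\lambda}{\eps^3},\qquad N^{t_1^2}=\max\Big\{1,\frac{\nu r^2\log^4N}{N}\Big\},\qquad t_2=\sqrt{2\rho}+3\eps .
\]
For $x\in\C$ let $f(x)=0$ if $|x|\le3h$, $f(x)=(|x|/h-3)x$ if $3h\le|x|\le4h$, and $f(x)=x$ if $|x|\ge4h$. Both $f(x)$ and $x-f(x)$ are odd and $5$-Lipschitz. We apply them to vectors entrywise.\medskip

\noindent\underline{\textbf{Cancellation Method}}\smallskip

\noindent\textbf{Input:} $S$, $R$, the numbers $r,B,\sigma$, and a parameter $\eps$.\\
\textbf{Output:} A set of time-frequency shifts.
\begin{enumerate}
\item Compute $y$, $D=\{v:|y_v|>6h\}$ and $J=\{v:h<|y_v|\le6h\}$. If $|D\cup J|>r$, return the empty set.
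\item For $x\in\C^J$, let $a(x)$ equal $x$ on $J$, $(\Gamma_{DD}+\eta)^{-1}(y_D-\Gamma_{DJ}x)$ on $D$, and zero elsewhere. Starting from $x=0$, repeat $\lceil2\log_2N\rceil$ times
\[
x\leftarrow f\big(z(a(x))_J\big)/(1+\eta).
\]
\item Put $z=z(a(x))$. Return the shifts $v$ with $|y_v|\ge t_1\mu$ and $|z_v|\ge t_2\mu$.
\end{enumerate}

For $r\le N$ the method takes $O(N^2\log N+r^3)$ arithmetic operations. Its ingredients are familiar. Ridge filtering and interference cancellation come from multiuser detection \cite{V}, $f$ is a variant of firm thresholding \cite{GB}, and estimation followed by a coordinatewise test is used in \cite{NT}.

\section{\textbf{Performance of the Cancellation Method}}

A \textit{detector} is any rule, possibly randomized, that maps $R$ to a set $\widehat T\subset V$. It may know $S,r,B,\sigma$. For a fixed $T$, the \textit{probability of detection} and the \textit{expected number of false targets} are
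\[
P_D=\frac1r\,\E|\widehat T\cap T|,\qquad E_{FT}=\E|\widehat T\setminus T| .
\]
A detector is \textit{admissible} if $E_{FT}\le1$ for every $T$ of size $r$. The estimates below are uniform in $S$ and $T$. Our main result is the following.

\begin{theorem}[\textbf{Performance of cancellation method}]\label{main}
There is an absolute constant $\eps_0>0$ with the following property. Fix $0<\eps\le\eps_0$ and $0<\gamma\le1$. Let $r=N^{\gamma+o(1)}$ and $\lambda\le\eps^6$. Then, for every $B$-pseudo-random $S$ and every $T$ of size $r$, the cancellation method satisfies $E_{FT}\to0$ and
\[
1-P_D\le(1+o(1))(1-e^{-\kappa_\eps\lambda}),\qquad \kappa_\eps=\max\{(\sqrt{2\rho}+4\eps)^2,\ 2\gamma-1\}.
\]
In particular, if $\lambda\to0$ and we let $\eps\to0$ slowly enough, then $E_{FT}\to0$ and
\begin{equation}\label{rate}
1-P_D\le\big(\max\{2\rho,\ 2\gamma-1\}+o(1)\big)\lambda .
\end{equation}
\end{theorem}

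\begin{theorem}[\textbf{Limits of all detectors}]\label{lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $r=N^{\gamma+o(1)}$ with $1/2<\gamma\le1$, and let $\sigma$ be bounded away from zero. For every norm-one $S$, every admissible detector satisfies
\[
\max_T(1-P_D)\ge(1-o(1))(1-e^{-2\rho\lambda}).
\]
Here $\rho\lambda=\sigma^2r\log N/N$ does not involve $B$.
\item[(b)] Consider either of the cases
\begin{itemize}
\item $B\to1$, and $\gamma=1$ or $\gamma=1-1/d$ for an odd prime $d$;
\item $B$ of order $\log N$, and $2/3\le\gamma\le1$.
\end{itemize}
For infinitely many $N$ there are such a $B$, a $B$-pseudo-random $S$, and $r=N^{\gamma+o(1)}\le N/\log^4N$, for which every admissible detector satisfies
\[
\max_T(1-P_D)\ge(1-o(1))(1-e^{-(2\gamma-1)\lambda}).
\]
This holds at every noise level, including $\sigma=0$.
\item[(c)] Let $c>0$ and $\sigma=0$. For infinitely many $N$ there are an $8$-pseudo-random $S$ and $r\sim cN/\log N$ for which every admissible detector satisfies $\min_TP_D\le e^{-c}+o(1)$.
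\end{enumerate}
\end{theorem}

The next statement is our benchmark. Its upper bound is the argument of \cite{FG,SV}, carried out with exact constants.

\begin{theorem}[\textbf{Performance of PR method}]\label{pr}
Let $S$ be $B$-pseudo-random. For all $r$ and $T$, the PR method with threshold $\sqrt{2\nu\log(N\log N)/N}$ satisfies $E_{FT}\to0$ and $1-P_D\le(1+o(1))(1-e^{-2\lambda})$. If $B\to1$ and $r=N^{\gamma+o(1)}$ with $0<\gamma\le1$, then for every $T$, every threshold with $E_{FT}\le1$ gives $1-P_D\ge(1-o(1))(1-e^{-2\lambda})$.
\end{theorem}

\begin{remark}[\textbf{Rate of convergence}]\label{sharp}
Let $\lambda\to0$ and $\gamma>1/2$. If $2\rho\ge2\gamma-1$, and in particular if $\sigma\ge B$, then (\ref{rate}) is the optimal worst-case miss probability for every $B$-pseudo-random sequence. For the sequences of Theorem \ref{lower}(b), it is optimal whichever term dominates. For $B\to1$, cancellation divides the miss probability of the PR method by at least
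$\min\{1+\sigma^{-2},\,2/(2\gamma-1)\}-o(1)$.
\end{remark}

\section{\textbf{Conclusions}}

For fixed $B$, fixed $\sigma>0$ and $r\le N$, one can have $P_D\to1$ and $E_{FT}\to0$ uniformly in $T$ if and only if $r=o(N/\log N)$. For some pseudo-random sequences the barrier $N/\log N$ remains without noise. Below the barrier, the two terms of (\ref{rate}) have different causes. Noise can imitate a target at any of $N^2$ shifts. Interference that survives cancellation can do so at only about $r^2/N$ shifts.

We do not claim that the second term is necessary for every sequence, and its sharpness outside the cases of Theorem \ref{lower}(b) is left open. We also do not determine the optimum when $\gamma\le1/2$ or $\lambda\not\to0$. The constant $\eps_0$ has not been optimized.

\section{\textbf{Proofs of the Theorems}}

We first explain the idea. Let $S$ be $B$-pseudo-random, and put
\[
G=\Phi_T^*\Phi_T,\qquad K=(G+\eta)^{-1},\qquad b_v=\big((\Gamma-1)_{kv}\big)_{k\in T},\qquad \xi=\frac{\nu r}{N}=\frac{\lambda}{\log N}.
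\]
Then $\|b_v\|^2\le B^2r/N\le\xi$ for all $v\in V$, and
\begin{equation}\label{y}
y_v=\alpha_v+b_v^*\alpha+\varphi_v^*\W .
\end{equation}
An oracle that knows $T$ can form $z^0=z(Ky_T)$. Since $1-KG=\eta K$,
\begin{equation}\label{z0}
z^0_v=\alpha_v+(\eta Kb_v)^*\alpha+(\varphi_v-\Phi_TKb_v)^*\W,
\end{equation}
where
\begin{equation}\label{z0b}
\|\eta Kb_v\|\le\|b_v\|,\qquad \|\Phi_TKb_v\|^2\le\xi/(4\eta)=o(1).
\end{equation}
The interference term in (\ref{z0}) is negligible outside a set of about $r^2/N$ shifts. The test on $y$ excludes that set, and the test on $z$ excludes the other false shifts. The main difficulty is to show that $z$ is close to $z^0$ at all shifts. Thresholding affects only the weak targets, and these form a sparse random subset of $T$. On that subset $K$ is close to the identity, however ill-conditioned $G$ is.

We now state the lemmata, which are proved in Section \ref{lemmata}. We often use the formula
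\begin{equation}\label{beta}
P(|\alpha_k|^2\ge x)=(1-x)^{r-1},\qquad 0\le x<1 .
\end{equation}
For bounded $t$ it gives $P(|\alpha_k|<t\mu)\le(1+o(1))(1-e^{-t^2\lambda})$, with equality if $r\to\infty$.

\begin{lemma}[\textbf{Linear statistics}]\label{linear}
Let $X=c^*\alpha+u^*\W$ with $c,u$ fixed, and let $s>0$ satisfy $s^2\ge\|c\|^2/r+\sigma^2\|u\|^2/N$.
\begin{enumerate}
\item[(i)] For $t\ge0$ we have $P(|X|\ge ts)\le11(1+t)e^{-t^2}$.
\item[(ii)] Let $s^2\le2\nu/N$ and $k\in T$, and suppose that $c_k=0$ or $\lambda\le1$. For $t$ in a compact subset of $(0,\infty)$, the symmetric difference of $\{|\alpha_k+X|<t\mu\}$ and $\{|\alpha_k|<t\mu\}$ has probability $o(\min\{\lambda,1\})$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\textbf{Few exceptional shifts}]\label{few}
Under the hypotheses of Theorem \ref{main}, the set
$\mathcal E=\{v\notin T:\|\eta Kb_v\|^2>\eps^2\xi\}$
has at most $2\eps^{-10}r\xi\log^2N$ elements.
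\end{lemma}

\begin{lemma}[\textbf{Imitation of the oracle}]\label{oracle}
Under the hypotheses of Theorem \ref{main}, for large $N$, with probability at least $1-N^{-6}$ the method reaches Step 3 and $\max_{v\in V}|z_v-z_v^0|\le\eps\mu$.
\end{lemma}

\begin{lemma}[\textbf{Confusable shifts}]\label{confuse}
Let $S$ have norm one, and let $r=N^{\gamma+o(1)}$ with $1/2<\gamma\le1$. Let $U\subset V$ have $r+m$ elements, with $\log m$ of order $\log N$. Choose an $r$-subset $T\subset U$ and then $k\in T$ uniformly, and put $T'=T\setminus\{k\}$. Let $\beta\ge0$, with $\beta+\sigma^2=N^{o(1)}$ bounded away from zero. If $\beta>0$, assume that with probability $1-o(1)$
\begin{equation}\label{good}
\dim\ker\Phi_{T'}\ge\log^2N,\quad\text{and}\quad \varphi_k=\Phi_{T'}c\ \text{ for some $c$ with }\ \|c\|^2\le(1+o(1))\frac{N}{\beta r}.
\end{equation}
Then every admissible detector satisfies
\[
P(k\notin\widehat T)\ge(1-o(1))\big(1-e^{-(\beta+\sigma^2)r\log m/N}\big).
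\]
\end{lemma}

We say that $S$ has \textit{$n$ holes modulo $M$} if $M$ divides $N$ and $S$ vanishes on $n$ residue classes modulo $M$.

\begin{lemma}[\textbf{Sequences with holes}]\label{holes}
There are families of $B$-pseudo-random sequences with $n$ holes modulo $M$ and the following parameters, where $\beta=nN/M^2$.
\begin{enumerate}
\item[(i)] $N=Q^d-1$, $M=N/(Q-1)$, $\beta\to1$ and $B=8$, for primes $Q\to\infty$ and any integers $d=d(Q)\ge3$. If $d$ is a fixed odd prime, one can take $B\to1$.
\item[(ii)] $M=N^{\gamma+o(1)}$, and $B^2\sim\beta$ of order $\log^2N$, for any given $2/3\le\gamma<1$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
The failure event of Lemma \ref{oracle} adds at most $N^{-4}$ to $E_{FT}$, and at most $N^{-6}=o(\lambda)$ to $1-P_D$. We bound the errors outside this event.\smallskip

\textbf{(A)} The estimate of $P_D$. Put $t=\max\{t_1,t_2+\eps\}$. Since $t_1^2\to\max\{0,2\gamma-1\}$, we have $t^2=\kappa_\eps+o(1)$. If $k\in T$ is missed, then $|y_k|<t\mu$ or $|z_k^0|<t\mu$. By (\ref{y})--(\ref{z0b}) and Lemma \ref{linear}(ii), each of these events agrees with $\{|\alpha_k|<t\mu\}$ up to probability $o(\lambda)$. Now apply (\ref{beta}).\smallskip

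\textbf{(B)} The estimate of $E_{FT}$. Let $v\notin T$.

\textbf{Case 1.} $v\in\mathcal E$. Lemma \ref{linear}(i), with $s^2=\nu/N$, gives $P(|y_v|\ge t_1\mu)\le C\sqrt{\log N}\,N^{-t_1^2}$. By Lemma \ref{few}, these shifts contribute at most $C\eps^{-10}(\log N)^{-3/2}$ in total.

\textbf{Case 2.} $v\notin\mathcal E$. If $v$ is returned, then $|z_v^0|^2\ge(2\rho+4\eps^2)\mu^2$. Lemma \ref{linear}(i) applies to (\ref{z0}) with $s^2=(\rho+\eps^2+o(1))\nu/N$. Since $(2\rho+4\eps^2)/(\rho+\eps^2)\ge2+\eps^2$, these shifts contribute at most $N^{-\eps^2+o(1)}$ in total.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Part (a) is Lemma \ref{confuse} with $U=V$ and $\beta=0$.

For (b) and (c), we use Lemma \ref{holes}. For $\gamma=1$ in (b), take families whose exponents increase to one, and choose a sufficiently late member of each. For (c), take $d=\lfloor cQ/\log Q\rfloor$ in (i), so that $M\sim cN/\log N$. In all cases put
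\[
U=\{(0,jN/M):j\in\Z_M\},\qquad m=\lfloor n/\log N\rfloor,\qquad r=M-m .
\]
Then $r\sim M$ and $\log m\sim(2\gamma-1)\log N$.

It remains to verify (\ref{good}). We have $(\Phi_Uu)[l]=S[l]\sum_ju_je^{2\pi ijl/M}$. Thus $\ker\Phi_U$ contains the $n$-dimensional space of vectors whose Fourier transform is supported on the holes. The projection $\Pi$ onto this space has constant diagonal $n/M$. Let $\Pi_T$ project onto its subspace of vectors supported on $T$. Then $\Pi-\Pi_T$ is a projection of trace at most $m$. Hence all but $M/\sqrt{\log N}$ of the indices $k\in T$ satisfy
\[
(\Pi_T)_{kk}\ge\big(1-1/\sqrt{\log N}\big)\,n/M .
\]
For such $k$, the vector $\Pi_Te_k/(\Pi_T)_{kk}$ lies in $\ker\Phi_T$, has $k$-th entry one, and has squared norm $1/(\Pi_T)_{kk}\le(1+o(1))N/(\beta r)$. Minus its restriction to $T'$ is the required vector $c$. Also $\dim\ker\Phi_{T'}\ge n-m-1$. So Lemma \ref{confuse} applies, with $\beta\sim B^2$ in (b) and $\beta\to1$ in (c).
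\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{pr}}]
By (\ref{y}) and Lemma \ref{linear}(i), $E_{FT}\le C(\log N)^{-3/2}$. Since $(b_k)_k=0$, Lemma \ref{linear}(ii) and (\ref{beta}) give the upper bound on $1-P_D$. They also give the lower bound, once we show that a threshold $t\mu$ with fixed $0<t<\sqrt2$ has $E_{FT}\to\infty$.

By Plancherel's formula $\Phi\Phi^*=N\cdot1$, so $\sum_v\|b_v\|^2=r(N-1)$. As $B\to1$, all but $o(N^2)$ shifts lie outside $T$ and have $\|b_v\|^2\sim r/N$. Fix such a shift, and put $\delta=1/\log N$. The variables $b_v^*\alpha$ and $\varphi_v^*\W$ are independent and rotation invariant. Their moduli are at least $(1-\rho)(1+\delta)t\mu$ and $\rho(1+\delta)t\mu$ with probabilities $N^{-(1-\rho)t^2+o(1)}$ and $N^{-\rho t^2+o(1)}$, by (\ref{beta}) and the Gaussian tail. Independently, their phases differ by at most $\delta$ with probability $\delta/\pi$. Together these events imply $|y_v|\ge t\mu$. Therefore $E_{FT}\ge N^{2-t^2-o(1)}$.
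\end{proof}

\section{\textbf{Proofs of Lemmata}}\label{lemmata}

\begin{proof}[\textbf{Proof of Lemma \ref{linear}}]
(i) The variable $c^*\alpha$ is rotation invariant, and
\[
\E|c^*\alpha|^{2j}=\frac{j!\,\|c\|^{2j}}{r(r+1)\cdots(r+j-1)} .
\]
These moments are at most those of a complex Gaussian of variance $\|c\|^2/r$. Hence $\E e^{\theta\re X}\le e^{\theta^2s^2/4}$, and $P(\re X\ge x)\le e^{-x^2/s^2}$ for $x\ge0$. A union bound over $n=\lceil\pi t\rceil+3$ equally spaced directions gives
\[
P(|X|\ge ts)\le ne^{-t^2\cos^2(\pi/n)}\le ne^{1-t^2}\le11(1+t)e^{-t^2}.
\]

(ii) Put $\delta=(\log N)^{-1/4}$. The symmetric difference is covered by
\[
\{|X|>3\mu\},\qquad\big\{\big||\alpha_k|-t\mu\big|\le\delta\mu\big\},\qquad\{|\alpha_k|\le(t+3)\mu,\ |X|>\delta\mu\}.
\]
By (i), the first event has probability $O(N^{-4})=o(\min\{\lambda,1\})$. If $r=1$, the other two are empty for large $N$, so let $r\ge2$. By (\ref{beta}), the second has probability $O(\delta\min\{\lambda,1\})$. For the third, condition on a value of $\alpha_k$ with $|\alpha_k|\le(t+3)\mu$. Then
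\[
\E(|X|^2\mid\alpha_k)\le|c_k\alpha_k|^2+2s^2=O(\nu/N),
\]
because $|c_k\alpha_k|^2$ is zero or $O(\lambda s^2)$ with $\lambda\le1$. By Chebyshev's inequality and (\ref{beta}), the third event has probability $O(\delta^2\min\{\lambda,1\})$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{few}}]
We have $\tr(G-1)^2\le r\xi$, so $G$ has at most $4r\xi$ eigenvalues in $(0,1/2)$. Let $\Pi$ project $\mathcal H$ onto the span of the corresponding left singular vectors of $\Phi_T$. For $v\notin T$ we have $b_v=\Phi_T^*\varphi_v$. Since $\eta^2x/(x+\eta)^2\le\eta/4$ for $x\ge0$,
\[
\|\eta Kb_v\|^2\le4\eta^2\xi+\tfrac{\eta}{4}\|\Pi\varphi_v\|^2 .
\]
As $\eta\le\eps^3$, every $v\in\mathcal E$ satisfies $\|\Pi\varphi_v\|^2\ge\theta$, where $\theta=2\eps^2\xi/\eta=2\eps^5/\log N\ge4\xi$. Put $m=|\mathcal E|$. The Cauchy--Schwarz inequality for the trace gives
\[
\theta^2m^2\le\big(\tr\Pi\Phi_{\mathcal E}\Phi_{\mathcal E}^*\big)^2\le4r\xi\Big(m+\frac{B^2m^2}{N}\Big)\le4r\xi m+\frac{\theta^2m^2}{4}.
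\]
Thus $m\le6r\xi/\theta^2$, which proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{oracle}}]
We construct a vector $a^\circ$ using $T$ and the moduli of $\alpha$, and then show that the method converges to it. This strategy is analogous to the witness method of \cite{W}. Recall that $\eta\le\eps^3$ and $\lambda/\eta=\eps^3$.\smallskip

\textbf{(A)} \textit{A matrix inequality.} Let $A$ have at most $N$ rows, and columns $A_k$ with $\|A_k\|^2\le w$, $w>0$. Let $X_k\ge0$ be independent, with $\E e^{X_k/2}\le1+p$. We claim that with probability at least $1-N^{-10}$
\begin{equation}\label{chernoff}
\|A\diag(X_k)A^*\|\le2p\|A\|^2+22w\log N .
\end{equation}
By \cite[Theorem 3.6]{T2}, for independent Hermitian matrices $Y_k$, the largest eigenvalue of $\sum Y_k$ exceeds $t$ with probability at most $e^{-t}\tr\exp\sum_k\log\E e^{Y_k}$. Take $Y_k=X_kA_kA_k^*/(2w)$. Convexity gives $e^{Y_k}\preceq1+(e^{X_k/2}-1)A_kA_k^*/w$, so $\log\E e^{Y_k}\preceq pA_kA_k^*/w$. The choice $t=p\|A\|^2/w+11\log N$ proves the claim.\smallskip

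\textbf{(B)} \textit{The weak targets.} Write $\alpha=g/\|g\|$, where the $g_k$ are independent standard complex Gaussians. Outside an event of probability $2e^{-r/C}$ we have $r/4\le\|g\|^2\le4r$. Put
\[
p=4r(7h)^2\le C\lambda\le1,\qquad I=\{k\in T:|g_k|^2\le p\}.
\]
The indices belong to $I$ independently, each with probability at most $p$. When $\|g\|$ is in the above range,
\begin{equation}\label{weak}
|\alpha_k|\le28h\ \text{ on } I,\qquad|\alpha_k|>7h\ \text{ on } T\setminus I .
\end{equation}

Let $\Pi$ be the spectral projection of $G$ for the eigenvalues outside $[1-\eps,1+\eps]$. Then $\|\Pi e_k\|^2\le\eps^{-2}\|(G-1)e_k\|^2\le\xi/\eps^2$. By (\ref{chernoff}), with $X_k$ the indicator of $k\in I$, we get $\|1_I\Pi\|^2\le C\lambda/\eps^2$.

Put $L=(1-G)K=(1+\eta)K-1$. Comparing eigenvalues gives
\[
\pm L\preceq2\eps+\Pi/\eta,\qquad KGK\preceq2+\Pi/\eta,\qquad K^2\preceq4+\Pi/\eta^2 .
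\]
Since $\|b_v\|^2\le\lambda/\log N$, it follows that
\begin{equation}\label{norms}
\|1_IL1_I\|\le C\eps,\qquad\|1_IK\Phi_T^*\|\le C,\qquad\max_{v\in V}\|1_IKb_v\|\le\frac{C\eps^2}{\sqrt{\log N}} .
\end{equation}

The matrix $\eta L$ has norm at most one, and its columns have squared norm at most $\xi$. So (\ref{chernoff}) gives $\|1_I\eta L\|^2\le C\lambda$. Given $I$, the variables $|g_k|^2$ are independent and satisfy $\E(e^{|g_k|^2/2}\mid I)\le2e^{p/2}\le4$. Apply (\ref{chernoff}) conditionally, with these weights and $A=1_I\eta L$. We obtain
\begin{equation}\label{norms2}
\|1_I\eta L\diag(|\alpha_k|)\|^2\le C\lambda/r=C\mu^2 .
\end{equation}
The bounds (\ref{weak})--(\ref{norms2}) depend only on the moduli $|g_k|$, and fail with probability $O(N^{-10})$. In (C) we fix moduli for which they hold.\smallskip

\textbf{(C)} \textit{A fixed point close to the oracle.} By (\ref{norms}), for small $\eps_0$ the map
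\[
q\longmapsto1_I(\mathrm{id}-f)(z^0_T-Lq)
\]
is a contraction of $\C^I$ with constant at most $1/2$. Let $q$ be its fixed point. It is an odd, $10$-Lipschitz function of $1_Iz^0_T$. Define $a^\circ=K(y_T-q)$ and $z^\circ=z(a^\circ)$. Then
\[
z_v^\circ=z_v^0+b_v^*Kq\quad(v\in V),\qquad z_T^\circ=z_T^0-Lq=(1+\eta)a^\circ+q .
\]
Consequently
\begin{equation}\label{fixed}
(1+\eta)a_k^\circ=f(z_k^\circ)\ \text{ on } I,\qquad(1+\eta)a_k^\circ=z_k^\circ\ \text{ on } T\setminus I .
\end{equation}

The phases of $\alpha$ are independent and uniform. Write them as $\exp(2\pi i\Psi(x_k))$, where the $x_k$ are standard real Gaussians and $\Psi$ is their distribution function. Write $\W$ as $\sigma/\sqrt{2N}$ times a standard Gaussian vector in $\mathbb R^{2N}$. We have
\[
z_T^0=\alpha-\eta L\alpha+(1+\eta)K\Phi_T^*\W .
\]
By (\ref{weak})--(\ref{norms2}), the vector $1_Iz_T^0$, and hence $q$, is a $C\mu$-Lipschitz function of these Gaussian variables. So $b_v^*Kq=(1_IKb_v)^*q$ is Lipschitz with constant $C\eps^2\mu/\sqrt{\log N}$. It has mean zero, because it changes sign with $(\alpha,\W)$.

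A real $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\ell^2)}$. Applying this to the real and imaginary parts, we get, for small $\eps_0$,
\[
P(|z_v^\circ-z_v^0|>\eps\mu/2)\le4N^{-1/(C\eps^2)}\le N^{-10}.
\]
We now remove the conditioning. By Lemma \ref{linear}(i), each of $|y_v-\alpha_v|$ and $|z_v^0-\alpha_v|$ exceeds $3\mu$ with probability at most $N^{-9+o(1)}$. Thus, with probability at least $1-N^{-6}$, the bounds of (B) hold and for all $v\in V$
\begin{equation}\label{sup}
|z_v^\circ-z_v^0|\le\eps\mu/2,\qquad|y_v-\alpha_v|\le h,\qquad|z_v^\circ-\alpha_v|\le h .
\end{equation}
The rest of the proof is deterministic on this event.\smallskip

\textbf{(D)} \textit{The method finds the fixed point.} By (\ref{weak}) and (\ref{sup}), we have $D\cup J\subset T$ and $T\setminus I\subset D$. In particular $J\subset I$, and the method reaches Step 3.

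If $k\in D$, then $|z_k^\circ|>4h$, so both alternatives in (\ref{fixed}) give $(1+\eta)a_k^\circ=z_k^\circ$. If $k\in T\setminus(D\cup J)$, then $k\in I$ and $|z_k^\circ|\le3h$, so $a_k^\circ=0$. These two facts say that $a^\circ=a(a_J^\circ)$. By (\ref{fixed}), $a_J^\circ$ is therefore a fixed point of the iteration in Step 2.

The affine map $x\mapsto z(a(x))_J$ has linear part $1+\eta-\Sigma$, where
\[
\Sigma=G_{JJ}+\eta-G_{JD}(G_{DD}+\eta)^{-1}G_{DJ}.
\]
The number $x^*\Sigma x$ is the minimum of $a^*(G+\eta)a$ over vectors $a$ supported on $D\cup J$ with $a_J=x$. Minimizing first over the coordinates in $T\setminus I$ gives
\[
x^*\Sigma x=\min\{u^*(K_{II})^{-1}u:\ u\in\C^I,\ u_J=x,\ u=0\text{ outside }D\cup J\}.
\]
By (\ref{norms}), $\|(1+\eta)K_{II}-1\|\le C\eps$. Every competitor $u$ has $\|u\|\ge\|x\|$, and $x$ itself is a competitor. Hence $\|\Sigma/(1+\eta)-1\|\le C\eps$. For small $\eps_0$, the iteration is thus a contraction with constant at most $1/2$.

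On $J$ we have $|a_k^\circ|\le|z_k^\circ|\le8h$. The last iterate therefore satisfies $\|x-a_J^\circ\|\le8h\sqrt r/N^2$. The map $x\mapsto a(x)$ is Lipschitz with constant at most $1+r/\eta\le2N$, and $\|b_v\|\le1$. So $\max_v|z_v-z_v^\circ|=O(\mu/\sqrt N)$. Together with (\ref{sup}), this proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{confuse}}]
We use a change of measure, as in converses for channel coding \cite{PPV}. Fix $0<\delta<1/2$, and put
\[
s=(1-2\delta)(\beta+\sigma^2)\frac{\log m}{N},\qquad p=P(|\alpha_k|^2\le s)\ge1-e^{-(r-1)s}.
\]
It suffices to show that $P(|\alpha_k|^2\le s,\ k\in\widehat T)=o(p)$, and then to let $\delta\to0$.\smallskip

\textbf{Case 1.} $|\widehat T\setminus T|>\log N$. By admissibility, this event has probability at most $1/\log N$. Let $Y$ count the $j\in T$ with $|\alpha_j|^2\le s$. Two given coordinates both have squared modulus above $s$ with probability $(1-2s)^{r-1}\le(1-s)^{2(r-1)}$. So the summands of $Y$ are negatively correlated, and $\E Y^2\le rp+r^2p^2$. Since $\gamma>1/2$, we have $rp\to\infty$. By Cauchy--Schwarz, this case contributes at most $r^{-1}(\E Y^2/\log N)^{1/2}=o(p)$.\smallskip

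\textbf{Case 2.} $|\widehat T\setminus T|\le\log N$. Let $A_j$ be the event that $\widehat T$ contains $j$ and has at most $1+\log N$ points outside $T'$. In the present case, $k\in\widehat T$ implies $A_k$.

Condition on $T'$ and on $\alpha_k=x$, where $|x|^2\le s$. Then $k$ is uniform on the $m+1$ points of $U\setminus T'$, and is independent of $(\alpha_{T'},\W)$. Let $a$ be the projection of $\alpha_{T'}$ onto $(\ker\Phi_{T'})^\perp$. Let $P_0$ be the law of the output when the detector is given $\Phi_{T'}a+\W$. This law does not depend on $k$, and
\begin{equation}\label{list}
\sum_{j\in U\setminus T'}P_0(A_j)\le1+\log N .
\end{equation}

Fix $k$, satisfying (\ref{good}) if $\beta>0$, and take $c\perp\ker\Phi_{T'}$. Put $\theta=\beta/(\beta+\sigma^2)$, $w_1=\theta xc$ and $w_2=(1-\theta)x\varphi_k$. Then
\[
R=\Phi_{T'}(a+w_1)+(\W+w_2),\qquad r\|w_1\|^2+\frac{N\|w_2\|^2}{\sigma^2}\le(1-2\delta+o(1))\log m .
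\]
If $\beta=0$, then $w_1=0$, and if $\sigma=0$, then $w_2=0$. The terms and density factors of an unshifted variable are to be omitted, here and below.

With $n=\dim\ker\Phi_{T'}$, the density $\phi$ of $(a,\W)$ is proportional to
\[
(1-|x|^2-\|a\|^2)_+^{\,n-1}\exp(-N\|\W\|^2/\sigma^2).
\]
The quantity $1-|x|^2-\|a\|^2$ is a multiple of a beta variable, with mean $(1+o(1))n/r$ and relative variance at most $1/n$. The variables $r\re(w_1^*a)$ and $N\sigma^{-2}\re(w_2^*\W)$ have mean zero and variance $O(\log N)$. Since $r\|w_1\|^2=O(\log N)=o(n)$, Chebyshev's inequality shows that with probability $1-o(1)$
\[
\log\frac{\phi(a,\W)}{\phi(a+w_1,\W+w_2)}=r\|w_1\|^2+\frac{N\|w_2\|^2}{\sigma^2}+o(\log N)\le(1-\delta)\log m .
\]
Translating the variables of integration, we obtain $P(A_k\mid T',x,k)\le o(1)+m^{1-\delta}P_0(A_k)$. By (\ref{list}), the average of this bound over $k$ is $o(1)$. Failure of (\ref{good}) has probability $o(1)$ and is independent of $\alpha_k$. So this case also contributes $o(p)$.
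\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{holes}}]
The holes will be the difference sets of Singer \cite{Si} and quotients of those of Bose \cite{Bo}. For the connection between difference sets and frames of small coherence, see \cite{XZG}.\smallskip

\textbf{(A)} \textit{Part} (i), \textit{with $B=8$.} Let $F=\F_{Q^d}$, let $\Tr$ be the trace to $\F_Q$, and put $\psi(x)=e^{2\pi i\Tr(x)/Q}$. Identify $\Z_N$ with $F^*$. Time shifts become maps $x\mapsto ax$, and frequency shifts become multiplication by characters $\chi$ of $F^*$. Define
\[
S(x)=\frac{\psi(1/x)\,\mathbf 1[\Tr x\ne0]}{\sqrt{Q^d-Q^{d-1}}}.
\]
This sequence vanishes on $n=(Q^{d-1}-1)/(Q-1)$ cosets of $\F_Q^*$, which are residue classes modulo $M$. Thus $\beta\to1$. With $u=1/a-1$, we must bound
\[
\Theta=\sum_{x\in F^*}\chi(x)\psi(u/x)\,\mathbf 1[\Tr x\neq0]\,\mathbf 1[\Tr ax\ne0],\qquad(a,\chi)\ne(1,1).
\]
We use $\mathbf 1[\Tr x=0]=\avg_c\psi(cx)$, where averages run over $\F_Q$. If $a=1$, Gauss sums give $|\Theta|\le Q^{d/2}$. If $a\neq1$, put $\Kl(t)=\sum_{x\in F^*}\chi(x)\psi(1/x+tx)$. Then
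\begin{equation}\label{theta}
|\Theta|=\Big|\Kl(0)-\avg_c\Kl(uc)-\avg_c\Kl(uac)+\avg_{c,c'}\Kl(uc+uac')\Big| .
\end{equation}
We have $|\Kl(0)|\le Q^{d/2}$, and Weil's bound is $|\Kl(t)|\le2Q^{d/2}$. So $|\Theta|\le7Q^{d/2}$, and $B=8$ works for large $Q$.\smallskip

\textbf{(B)} \textit{Part} (i), \textit{with $d$ a fixed odd prime.} We show that (\ref{theta}) is at most $(1+o(1))Q^{d/2}$.

\textbf{Case 1.} $\chi$ is not the quadratic character. It is enough to prove
\begin{equation}\label{line}
\sum_{c\in\F_Q}\Kl(s+ct)=O_d(Q^{(d+1)/2}),\qquad s\in F,\ t\in F^*.
\end{equation}
By \cite[Theorems 4.1.1 and 7.4.1]{Ka}, $-\Kl$ is the trace function of a lisse sheaf on $\mathbb G_m/F$ of rank two, pure of weight one. It is tame at $0$, with local characters $1$ and $\bar\chi$. It is totally wild at $\infty$ with Swan conductor one, so inertia at $\infty$ acts irreducibly and wild inertia does not act by scalars.

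Its projective geometric monodromy group is therefore irreducible and has an element of order $Q$. For $Q\ge7$ this excludes $A_4,S_4,A_5$. If the group were dihedral, finite or infinite, the sheaf would be induced from the double Kummer cover. Then $\{1,\bar\chi\}$ would be stable under the quadratic character, which is false. So the connected monodromy group, which is semisimple by purity, is $SL_2$.

Pull the sheaf back by $c\mapsto s+ct$, and remove from the projective line $\infty$ and the conjugates of $-s/t$. We use the following bound of Fu and Wan \cite[Proposition 1.2 and Theorem 4.2]{FW}. Take a rank two lisse sheaf, pure of weight one, on the base change to $F$ of a projective line over $\F_Q$ with $j$ geometric punctures. Suppose that its total Swan conductor is one, and that the tensor product of its $d$ Galois conjugates has no geometric invariants. Then its trace function has sum at most $(j-2+d)2^dQ^{(d+1)/2}$ in modulus over the $\F_Q$-points.

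In our case $j\le d+1$. The monodromy Lie algebra of the direct sum of the conjugates is a semisimple subalgebra of $\mathfrak{sl}_2^d$ that maps onto each factor. It is thus a sum of copies of $\mathfrak{sl}_2$, and a diagonal copy acts on every conjugate by the standard representation. Since $d$ is odd, all its weights on the tensor product are odd, so there are no invariants. At most one $c\in\F_Q$ has been removed, and (\ref{line}) follows.

\textbf{Case 2.} $\chi$ is quadratic. Sali\'e's formula states that $\Kl(t)=\Kl(0)\sum_{w^2=4t}\psi(w)$. The group $F^*/\F_Q^*$ has odd order. So for $t\ne0$, the set $\{w:w^2\in t\F_Q\}$ is a single line $w_0\F_Q$. The average of $\Kl$ over $t\F_Q$ is therefore $\Kl(0)$ if $\Tr w_0=0$, and zero otherwise. In the first case call $t\F_Q$ special.

If $a\in\F_Q$, the three averages in (\ref{theta}) coincide, and $|\Theta|\le|\Kl(0)|$. Otherwise the conjugates $a_1,\dots,a_d$ of $a$ are distinct, because $d$ is prime. Let $u_i$ be the corresponding conjugates of $u$. If $u(c+a)\F_Q$ is special, then $c$ is a root of
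\[
\prod_{\text{signs}}\ \sum_{i=1}^d\pm\sqrt{u_i(X+a_i)} .
\]
This is a polynomial in $X$ of degree at most $2^{d-1}$. It is nonzero, since the square roots branch at distinct points. So the plane $u\F_Q+ua\F_Q$ contains $j\le2^{d-1}+1$ special lines. Summing over its $Q+1$ lines shows that the last average in (\ref{theta}) equals $\Kl(0)(j-1)/Q$. The first three terms add up to $0$ or $\pm\Kl(0)$, and the claim follows.\smallskip

\textbf{(C)} \textit{Part} (ii). Write $\gamma=(1+\theta)/(1+2\theta)$ with $0<\theta\le1$, and let $Q=2^{j!}$, $j\to\infty$. Euler's totient of $j!$ is $o(j!)$, so every factor in the cyclotomic factorization of $Q-1$ is $Q^{o(1)}$. Hence $Q-1$ has a divisor $\ell=Q^{\theta+o(1)}$. Put $M=(Q+1)\ell$ and $N=M\ell\lceil\log^2Q\rceil$, so that $M=N^{\gamma+o(1)}$.

Identify $\Z_M$ with the quotient of $\F_{Q^2}^*$ by the subgroup of $\F_Q^*$ of order $(Q-1)/\ell$. The elements of trace one over $\F_Q$ map injectively onto a set $\Delta\subset\Z_M$ of size $n=Q$. Thus $\beta\sim\log^2Q$. Expanding in Gauss sums gives $|\sum_{\Tr x=1}\chi(x)|\le\sqrt Q$ for nontrivial $\chi$. So every nontrivial character sum over $\Delta$ has modulus at most $\sqrt Q$.

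Let $S$ vanish on the classes in $\Delta$, and have constant modulus and independent uniform phases elsewhere. For $\omega\ne0$ we then have
\[
|\mathcal A(S,S)[0,\omega]|\le\frac{\sqrt Q}{M-Q}\sim\sqrt{\beta/N}.
\]
For $\tau\ne0$, each term of $\mathcal A(S,S)[\tau,\omega]$ has mean zero and shares a phase with at most two other terms. The sum therefore splits into three sums of independent terms of size $O(1/N)$. By Hoeffding's inequality and a union bound, some choice of phases makes all these values $O(\sqrt{\log N/N})=o(\sqrt{\beta/N})$. For that choice $B^2\sim\beta$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCJ} Bajwa W. U., Calderbank R., and Jafarpour S., Why Gabor frames? Two fundamental measures of coherence and their role in model selection. \textit{J. Commun. Netw.} 12 (2010).
\bibitem{Bo} Bose R. C., An affine analogue of Singer's theorem. \textit{J. Indian Math. Soc.} 6 (1942).
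\bibitem{FG} Fish A., and Gurevich S., Performance estimates of the pseudo-random method for radar detection. arXiv:1404.6862 (2014).
\bibitem{FW} Fu L., and Wan D., A class of incomplete character sums. \textit{Q. J. Math.} 65 (2014); arXiv:1303.3650.
\bibitem{GB} Gao H.-Y., and Bruce A. G., WaveShrink with firm shrinkage. \textit{Statist. Sinica} 7 (1997).
\bibitem{HS} Herman M. A., and Strohmer T., High-resolution radar via compressed sensing. \textit{IEEE Trans. Signal Process.} 57 (2009).
\bibitem{Ka} Katz N. M., Gauss Sums, Kloosterman Sums, and Monodromy Groups. \textit{Princeton University Press} (1988).
\bibitem{NT} Ndaoud M., and Tsybakov A. B., Optimal variable selection and adaptive noisy compressed sensing. \textit{IEEE Trans. Inform. Theory} 66 (2020).
\bibitem{PR} Pfander G. E., and Rauhut H., Sparsity in time-frequency representations. \textit{J. Fourier Anal. Appl.} 16 (2010).
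\bibitem{PPV} Polyanskiy Y., Poor H. V., and Verd\'u S., Channel coding rate in the finite blocklength regime. \textit{IEEE Trans. Inform. Theory} 56 (2010).
\bibitem{SC} Scarlett J., and Cevher V., Limits on support recovery with probabilistic models: an information-theoretic framework. \textit{IEEE Trans. Inform. Theory} 63 (2017).
\bibitem{Sch} Schnass K., Average performance of Orthogonal Matching Pursuit (OMP) for sparse approximation. arXiv:1809.06684 (2018).
\bibitem{SV} Schnass K., and Vandergheynst P., Average performance analysis for thresholding. \textit{IEEE Signal Process. Lett.} 14 (2007).
\bibitem{Si} Singer J., A theorem in finite projective geometry and some applications to number theory. \textit{Trans. Amer. Math. Soc.} 43 (1938).
\bibitem{T1} Tropp J. A., On the conditioning of random subdictionaries. \textit{Appl. Comput. Harmon. Anal.} 25 (2008).
\bibitem{T2} Tropp J. A., User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.} 12 (2012).
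\bibitem{V} Verd\'u S., Multiuser Detection. \textit{Cambridge University Press} (1998).
\bibitem{W} Wainwright M. J., Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \textit{IEEE Trans. Inform. Theory} 55 (2009).
\bibitem{XZG} Xia P., Zhou S., and Giannakis G. B., Achieving the Welch bound with difference sets. \textit{IEEE Trans. Inform. Theory} 51 (2005).
\end{thebibliography}

\end{document}
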